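\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}

\title{Attaining the Oracle Threshold for $k$-Submodular Maximization\\ under a Matroid and Multiple Knapsacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

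\begin{document}
\maketitle

\begin{abstract}
We give a randomized algorithm for nonnegative $k$-submodular maximization under a matroid together with $d$ knapsack constraints. Its approximation ratio is $1/2$ for $k=2$ and $k/(2k-1)$ for every $k\ge8$. For monotone objectives the latter ratio holds for every $k\ge4$. These ratios have no $\varepsilon$ loss, and they are optimal in the value-oracle model even without constraints. For the remaining values of $k$ the ratio is at least $8/15$. The algorithm uses $(nk)^{O(d+1)}$ queries. We also prove that every constant approximation under $d$ knapsacks needs $(n/d)^{\Omega(d)}$ queries, so the order of the exponent is optimal as well. The main idea is a fractional greedy pass that leaves unused an amount of each budget proportional to the variance of rounding, at no cost in the ratio. Each knapsack can then be repaired by deleting $O(1)$ elements in expectation.
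\end{abstract}

\section{Introduction}
In $k$-submodular maximization, one chooses some of $n$ elements and gives each chosen element one of $k$ labels. Without constraints, the best ratio obtainable with polynomially many value queries is now known for almost every $k$. It is $1/2$ for $k=2$~\cite{fmv,wz}, and $k/(2k-1)$ for $k\ge5$ and for all monotone objectives~\cite{ity,aggarwal,threshold}. We call this value the \emph{oracle threshold}. We ask what constraints on the chosen elements cost, in the ratio and in the number of queries.

Chen, Gao, Jiang, and Yang~\cite{cgjy} obtained $1/2-\varepsilon$ under $d$ knapsacks, with query exponent $O(d\log(2d)/\varepsilon^2)$. They asked whether the loss $\varepsilon$ can be removed, whether their enumerations of prefixes and coefficients can be replaced, and whether more is possible for $k\ge3$ or under further constraints. The next two theorems address all three questions.

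\begin{theorem}[Main result, informal]\label{thm:informal}
Under a matroid and $d\ge0$ knapsacks, nonnegative $k$-submodular maximization has a randomized $\alpha$-approximation using $(nk)^{O(d+1)}$ queries, where
\begin{equation}\label{eq:alpha}
\alpha=\begin{cases}
1/2&\text{(a) if }k=2,\\
\min\{8/15,\ k/(2k-1)\}&\text{(b) if }k\ge3,\\
\min\{4/7,\ k/(2k-1)\}&\text{(c) if $k\ge2$ and the objective is monotone.}
\end{cases}
\end{equation}
\end{theorem}

\begin{theorem}[Query lower bound, informal]\label{thm:informal2}
Every constant approximation under $d$ knapsacks needs $(n/d)^{\Omega(d)}$ value queries, even for monotone objectives and without a matroid.
\end{theorem}

The ratio $\alpha$ equals the oracle threshold for $k=2$, for $k\ge8$, and for monotone objectives with $k\ge4$. For each such fixed $k$, every constant ratio up to \emph{and including} the threshold therefore has query complexity $(n/d)^{\Theta(d)}$, once $d$ and $n/d$ exceed a constant. Every larger constant ratio needs exponentially many queries.

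Theorems~\ref{thm:main} and~\ref{thm:lower} are the precise statements, and Table~\ref{tab:results} compares them with earlier ratios. We do not claim an optimal ratio for the other values of $k$. Unlike the algorithm of~\cite{cgjy}, ours uses the multilinear extension, and the absolute constant in its exponent is large.

\begin{table}[t]
\centering\small
\caption{Selected worst-case ratios for $k$-submodular maximization. The last row applies to all the constraints above it.}\label{tab:results}
\begin{tabular}{@{}lll@{}}
\toprule
Constraint&Monotone&Non-monotone\\
\midrule
None&$\frac{k}{2k-1}$ \cite{ity}&$1/2$ \cite{ity}; $\frac{k}{2k-1}-\varepsilon$ for $k\ge5$ \cite{aggarwal}\\[2pt]
One knapsack&$1/2$ \cite{wang}&$1/2$ \cite{top2}\\[2pt]
$d$ knapsacks&$1/2-\varepsilon$ \cite{zhw}&$1/2-\varepsilon$ \cite{cgjy}\\[2pt]
Matroid&$1/2$ \cite{sakaue}&$0.48$ \cite{wwy}\\
\midrule
Matroid and $d$ knapsacks&$4/7$ for $k\le3$&$1/2$ for $k=2$; $8/15$ for $3\le k\le7$\\
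(\textbf{this work})&$\frac{k}{2k-1}$ for $k\ge4$&$\frac{k}{2k-1}$ for $k\ge8$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Technical overview}
Randomized rounding can overfill a knapsack by about $\sqrt n$ elements, whereas an enumerated prefix of constant size pays for only constantly many deletions. The usual remedy is to shrink the fractional solution by $1-\varepsilon$, which loses value on the instances that determine the threshold.

We shrink nonuniformly. Given a fractional guess $\theta$ of the optimal support, our greedy pass selects element $e$ with mass at most
\[
\theta_e-\eta\,\theta_e(1-\theta_e),
\]
for an absolute constant $\eta>0$. Nothing is withheld when $\theta_e=1$, which is the unconstrained case. When $\theta_e$ is smaller, selecting $e$ is less likely to overwrite an optimal label. A labeling rule that depends on $\theta_e$ and on time turns this advantage into unused mass. After rounding, list the elements by decreasing cost in one knapsack. The excess number of selected elements behaves like a random walk whose negative drift is proportional to its variance, so its expected maximum is $O(1)$.

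The pass also returns an affine function of the unknown optimal support that bounds the optimum from above. At the guess $\theta$, this function is at most $1/\alpha$ times the gain of the pass. Online gradient ascent therefore finds a good guess, and no coefficients need to be enumerated. All errors together amount to $O(d+1)$ single-element marginals, which a prefix of size $O(d+1)$ pays for.

For the lower bound, the knapsacks enforce the checks of a locally testable code. Every large feasible set is then close to one of $(n/d)^{\Omega(d)}$ nearly disjoint sets. A submodular function can be small on all of these except one, in such a way that a query excludes only constantly many candidates.

\subsection{Related work}
\paragraph{Unconstrained maximization.}
Ward and \v Zivn\'y~\cite{wz} characterized $k$-submodularity by marginals. Iwata, Tanigawa, and Yoshida~\cite{ity} obtained $1/2$ in general and $k/(2k-1)$ for monotone objectives, by comparing each gain with the loss of a hybrid solution. Our analysis uses that comparison. Oshima~\cite{oshima} exceeded $1/2$ for $k\ge3$, and Aggarwal~\cite{aggarwal} obtained $k/(2k-1)-\varepsilon$ for $k\ge5$. Chen~\cite{threshold} proved that $k/(2k-1)+\varepsilon$ needs exponentially many queries, even for monotone objectives.

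\paragraph{Support constraints.}
Zhou, Huang, and Wang~\cite{zhw} developed the multilinear approach for $k$ labels. Chen et al.~\cite{top2} introduced the proportional top-2 rule, with separate bounds for replacing an optimal label and for adding a new element. We use their rule for $k=2$ and their distinction between the two losses throughout. Aggarwal~\cite{aggarwal} gave ratios that depend on the geometry of the constraint and exceed $1/2$ when it is loose. Wang, Wang, and Yang~\cite{wwy} obtained $0.48$ under a matroid. The closest work is~\cite{cgjy}, from which we take two ideas: steering the greedy process by a guess about the optimum, and paying for deletions with the surplus of a prefix.

\paragraph{Ordinary submodular maximization.}
For monotone set functions, the ratio $1-1/e$ is attained under one knapsack~\cite{sviridenko} or one matroid~\cite{ccpv}. The standard rounding methods for several knapsacks~\cite{kst}, and for a matroid with knapsacks~\cite{cvz}, lose a factor $1-\varepsilon$. We use the matroid rounding of~\cite{cvz} and the online gradient method of Zinkevich~\cite{zinkevich}.

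\paragraph{Dependence on the number of knapsacks.}
For linear objectives, Doron-Arad, Kulik, and Manurangsi~\cite{dkm} showed under Gap-ETH that a constant approximation needs time $n^{\Omega(\sqrt d)}$. We use their encoding of an equality by two knapsacks. Our hard objectives follow the matroid construction of Balcan and Harvey~\cite{bh}. The codes are those of Dinur et al.~\cite{dellm}, with distance amplified in the manner of Alon et al.~\cite{abnnr}.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation and states the labeling rules. Section~\ref{sec:pass} analyzes one pass and its rounding. Section~\ref{sec:alg} assembles the algorithm, and Section~\ref{sec:lower} proves the lower bound. The local inequalities are verified in the appendices.

\section{Preliminaries}\label{sec:prelim}
Let $V$ have $n$ elements and let $k\ge2$. A labeling is a map $\bx:V\to\{0\}\cup[k]$, and $\supp(\bx)$ is the set of elements with a nonzero label. The labeling with empty support is $\zero$. Write $\bx\preceq\by$ if $\by$ agrees with $\bx$ on $\supp(\bx)$, and write $\bx-e$ for the result of giving $e$ label zero. For $e\notin\supp(\bx)$, let $\Delta_{e,i}f(\bx)$ be the change in $f$ when $e$ receives label $i$. By~\cite{wz}, $f$ is $k$-submodular exactly when
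\begin{align}
\Delta_{e,i}f(\bx)&\ge\Delta_{e,i}f(\by)&&(\bx\preceq\by,\ e\notin\supp(\by)),\label{eq:orthant}\\
\Delta_{e,i}f(\bx)+\Delta_{e,i'}f(\bx)&\ge0&&(e\notin\supp(\bx),\ i\ne i').\label{eq:pair}
\end{align}
It is monotone if all marginals are nonnegative. A vector is \emph{pairwise monotone} if any two of its entries have a nonnegative sum.

The input consists of a value oracle for $f\ge0$, an independence oracle for a matroid on $V$, and rational costs $c_{j,e}\ge0$ and budgets $B_j\ge0$ for $j\in[d]$. A labeling is feasible if its support is independent and has cost at most $B_j$ in every row $j$. Let $\bo$ be an optimal feasible labeling, let $\OPT=f(\bo)$, and let $\theta^*$ be the indicator vector of its support. Let $P$ be the intersection of the matroid polytope with the $d$ budget inequalities. Then $\theta^*\in P$, and linear functions can be optimized over $P$ in polynomial time~\cite{gls}. As in~\cite{cgjy}, elementary operations on real numbers are taken to be exact.

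A fractional labeling is an array $\bp=(p_{e,i})\ge0$ with $\sum_ip_{e,i}\le1$ for each $e$. The multilinear extension is $F(\bp)=\E f(\bx)$, where each $e$ independently receives label $i$ with probability $p_{e,i}$. It is affine in each block $\bp_e$, with gradient $\nabla_eF(\bp)=(\E\Delta_{e,i}f(\bx-e))_{i\in[k]}$. If $\bp\le\bp'$, the two random labelings can be coupled so that $\bx\preceq\bx'$. Hence~\eqref{eq:orthant} gives
\begin{equation}\label{eq:dr}
\nabla F(\bp')\le\nabla F(\bp),\qquad
F(\bp')-F(\bp)\le\langle\nabla F(\bp),\bp'-\bp\rangle .
\end{equation}

\begin{theorem}[Matroid rounding~\cite{cvz}]\label{thm:swap}
Given a point $s$ of a matroid polytope, one can sample in polynomial time an independent set $S$ with the following properties. For every $T\subseteq V$, $\Pr[T\subseteq S]\le\prod_{e\in T}s_e$. For every submodular set function $g$, $\E g(S)\ge\E g(R)$, where $R$ contains each $e$ independently with probability $s_e$.
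\end{theorem}

\subsection{Time-dependent labeling rules}
Fix one of the three cases in~\eqref{eq:alpha}, and put
\[
\beta=1/\alpha,\qquad\lambda=\beta-1,\qquad\nu=1-\lambda,\qquad Q=(1+\sqrt2)/2 .
\]
Each case has two \emph{profile functions} $r,\xi$ on $[0,1]$:
\[
\begin{array}{c|ccc}
&\lambda&r(w)&\xi(w)\\\hline
\text{(a)}&1&2/Q-w&(2-Q)w/(2-Qw)\\
\text{(b)}&\max\{7/8,\,1-1/k\}&\beta(\beta-w)/(\beta+w)&w(1-\nu w)/(\beta-w)\\
\text{(c)}&\max\{3/4,\,1-1/k\}&(\beta-w)^2/(\beta-\lambda w)&\lambda w/(\beta-w)
\end{array}
\]
Call a vector in $\mathbb R^k$ \emph{admissible} if it is pairwise monotone in cases (a) and (b), and if it is nonnegative in case (c). Every $\nabla_eF(\bp)$ is admissible. The rest of the analysis uses only $3/4\le\lambda\le1$ and the next two lemmas.

\begin{lemma}[Labeling certificate]\label{lem:local}
Let $\bg$ be admissible with largest entry $g^{\max}$, and let $\theta,w\in[0,1]$. One can compute a distribution $\bq$ on $[k]$ and numbers $\ell^0,\ell^1\in[0,2g^{\max}]$ such that
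\begin{equation}\label{eq:loss}
-\bq^{\mathsf T}\bv\le\ell^0,\qquad v_i-\bq^{\mathsf T}\bv\le\ell^1
\end{equation}
for every admissible $\bv\le\bg$ and every $i\in[k]$, and such that $G=\bq^{\mathsf T}\bg$ satisfies
\begin{equation}\label{eq:local}
(\beta-w)G-w\bigl(\theta\ell^1+(1-\theta)\ell^0\bigr)\ge r(w)\bigl(1-\theta\xi(w)\bigr)g^{\max}.
\end{equation}
\end{lemma}

\begin{lemma}[Profile bounds]\label{lem:profile}
On $[0,1]$ we have $r>0$ and $-2\le r'\le0$. Moreover,
\[
I:=\int_0^1\frac{du}{r(u)}<0.991,\qquad
\xi(w)\le\chi(w):=\frac1I\int_0^w\frac{du}{r(u)} .
\]
\end{lemma}
The proofs are in Appendices~\ref{app:local} and~\ref{app:profile}. The strict inequality $I<1$ is the source of the unused mass.

\section{A greedy pass with variance slack}\label{sec:pass}
In this section a number $L>0$ is given with $\Delta_{e,i}f(\zero)\le L$ for all $e,i$. By~\eqref{eq:orthant} and~\eqref{eq:pair}, every marginal at every labeling lies in $[-L,L]$.

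\subsection{The schedule}
Set $N=600$ and $\eta=1/200$. Define $0=w_0<\dots<w_N=1$ by $\chi(w_h)=h/N$, and put $a_h=w_h-w_{h-1}$. Lemma~\ref{lem:profile} gives $a_h\le(I/N)r(w_{h-1})\le(I/N)(r(w_h)+2a_h)$. Therefore
\begin{equation}\label{eq:grid}
a_h\le\frac{I\,r(w_h)}{N-2}\le\frac{1-\eta}{N}\,r(w_h).
\end{equation}

\medskip\noindent\textbf{Algorithm 1: $\operatorname{Pass}(\theta)$, for $\theta\in P$.}
Start with $\bp=0$ and with unassigned masses $\sigma_e=1$. For $h=N,N-1,\dots,1$, and within round $h$ for each $e\in V$ in turn:
\begin{enumerate}
\item Obtain an estimate $\bg$ with $\nabla_eF(\bp)\le\bg\le\nabla_eF(\bp)+(L/n)\mathbf 1$.
\item Apply Lemma~\ref{lem:local} to $(\bg,\theta_e,w_h)$, obtaining $\bq,G,\ell^0,\ell^1$.
\item Put
\[
\sigma'=\sigma_e\,\frac{N-h\theta_e}{N-h\theta_e+(1-\eta)\theta_e},\qquad\delta=\sigma_e-\sigma'.
\]
Update $\bp_e\gets\bp_e+\delta\bq$ and $\sigma_e\gets\sigma'$.
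\end{enumerate}
A subscript $(e,h)$ denotes the value of a quantity in the step for $e$ in round $h$. For now we assume that all estimates are as required. They are then admissible, since they dominate admissible vectors.

\begin{lemma}[Variance slack]\label{lem:slack}
The final mass $s_e=\sum_ip_{e,i}$ satisfies $s_e\le\theta_e-\eta\theta_e(1-\theta_e)$.
\end{lemma}
\begin{proof}
The product of $(N-h\theta_e)/(N-(h-1)\theta_e)$ over $h$ telescopes to $1-\theta_e$. Thus
\[
1-s_e=(1-\theta_e)\prod_{h=1}^N\frac{N-(h-1)\theta_e}{N-(h-1)\theta_e-\eta\theta_e}
\ge(1-\theta_e)\Bigl(1+\frac{\eta\theta_e}N\Bigr)^N\ge(1-\theta_e)(1+\eta\theta_e).\qedhere
\]
\end{proof}

\subsection{The comparison certificate}
The numbers recorded by the pass define an affine function of $\vartheta\in\mathbb R^V$:
\[
U(\vartheta)=\sum_{e,h}\Bigl[w_h\delta_{e,h}\bigl(G_{e,h}+\vartheta_e\ell^1_{e,h}+(1-\vartheta_e)\ell^0_{e,h}\bigr)+a_h\vartheta_e\sigma'_{e,h}g^{\max}_{e,h}\Bigr].
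\]

\begin{lemma}[Affine certificate]\label{lem:cert}
The output $(\bp,U)$ of $\operatorname{Pass}(\theta)$ satisfies
\[
U(\theta^*)\ge\OPT-f(\zero),\qquad
U(\theta)\le\beta\bigl(F(\bp)-f(\zero)+L\bigr),\qquad
\|\nabla U\|_\infty\le6L .
\]
\end{lemma}
\begin{proof}
During the pass, let $\bar\bp\ge\bp$ be obtained by putting the unassigned mass $\sigma_e$ of each $e\in\supp(\bo)$ on label $\bo(e)$. The gap $D=F(\bar\bp)-F(\bp)$ starts at $\OPT-f(\zero)$.

Consider a step for $e$, and let $\bv=\nabla_eF(\bar\bp)$. This vector is admissible, and $\bv\le\bg$ by~\eqref{eq:dr}. Since $F$ is affine in the block of $e$, the value $F(\bar\bp)$ falls by exactly $\delta(v_{\bo(e)}-\bq^{\mathsf T}\bv)$ if $\theta_e^*=1$, and by exactly $-\delta\bq^{\mathsf T}\bv$ otherwise. The value $F(\bp)$ rises by at most $\delta G$. By~\eqref{eq:loss}, $D$ falls by at most $\delta(G+\theta^*_e\ell^1+(1-\theta_e^*)\ell^0)$.

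Gradients only decrease during the pass. At the end of round $h$, \eqref{eq:dr} therefore gives $D\le\sum_e\theta_e^*\sigma'_{e,h}g^{\max}_{e,h}$. Consequently,
\[
\OPT-f(\zero)\le\sum_{h'\ge h}\sum_e\delta_{e,h'}\bigl(G_{e,h'}+\theta^*_e\ell^1_{e,h'}+(1-\theta^*_e)\ell^0_{e,h'}\bigr)+\sum_e\theta_e^*\sigma'_{e,h}g^{\max}_{e,h}.
\]
Multiply by $a_h$ and sum over $h$. Since $\sum_{h\le h'}a_h=w_{h'}$, this proves the first claim.

The update rule gives $(1-\eta)\theta_e\sigma'=\delta(N-h\theta_e)$. Using~\eqref{eq:grid} and $\xi(w_h)\le h/N$, we obtain
\[
a_h\theta_e\sigma'\le\delta\,r(w_h)(1-\theta_eh/N)\le\delta\,r(w_h)\bigl(1-\theta_e\xi(w_h)\bigr).
\]
By~\eqref{eq:local}, each summand of $U(\theta)$ is then at most $\beta\delta G$. The corresponding step raises $F(\bp)$ by at least $\delta(G-L/n)$, and the masses $\delta$ sum to at most $n$. This proves the second claim.

For the third, use $0\le g^{\max}\le2L$, $|\ell^1-\ell^0|\le4L$, $\sum_h\delta_{e,h}\le1$, and $\sum_ha_h=1$.
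\end{proof}
Although the number of rounds is constant, these bounds contain no discretization error.

\subsection{Paying for budget violations}
\begin{lemma}[Rounding with slack]\label{lem:round}
There is an absolute integer constant $K\ge4$ with the following property. Let $\theta\in P$, and let the masses of $\bp$ satisfy $s_e\le\theta_e-\eta\theta_e(1-\theta_e)$. One can sample in polynomial time a labeling $\bs$ that is always feasible and satisfies
\[
\E f(\bs)\ge F(\bp)-KdL .
\]
\end{lemma}
\begin{proof}
For each $e$ with $s_e>0$, independently draw a label from $\bp_e/s_e$. With these labels fixed, $f$ is a submodular function of the support. Since $s\le\theta$, the point $s$ lies in the matroid polytope. Draw $S$ by Theorem~\ref{thm:swap}. The labeled set $S$ has expected value at least $F(\bp)$. Let $X_e$ indicate that $e\in S$.

Fix a row $j$ and number the elements $1,\dots,n$ by nonincreasing cost in this row. Put
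\[
Z_i=\sum_{e\le i}(X_e-\theta_e),\qquad Z=\max_{0\le i\le n}Z_i\ge0 .
\]
Mark the first $\lceil Z\rceil$ members of $S$. For every $i$, at most $\sum_{e\le i}\theta_e$ unmarked members of $S$ lie among the first $i$ elements. Summation by parts shows that the unmarked members cost at most $\sum_ec_{j,e}\theta_e\le B_j$.

Do this for every row, starting from the same $S$, and delete all marked elements. The result is feasible, and each deletion loses at most $L$. It remains to bound $\E Z$ by an absolute constant.

Put $\gamma=\eta/2$ and $b_e=\theta_e(1-\theta_e)$. We have
\[
e^{\gamma\theta_e}-1=\theta_e\int_0^\gamma e^{\theta_eu}\,du\ge\theta_ee^{-\gamma(1-\theta_e)}(e^\gamma-1)\ge(\theta_e-\gamma b_e)(e^\gamma-1).
\]
Since $s_e\le\theta_e-2\gamma b_e$ and $e^\gamma-1\ge e^{\gamma\theta_e}\gamma/2$, it follows that
\begin{equation}\label{eq:mgf1}
1+s_e(e^\gamma-1)\le e^{\gamma\theta_e}-\gamma b_e(e^\gamma-1)\le\exp(\gamma\theta_e-\gamma^2b_e/2).
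\end{equation}
Also, $s_e\le\theta_e$ and $e^u-1\le2u$ on $[0,1]$ give
\begin{equation}\label{eq:mgf2}
1+s_e\bigl(e^{\gamma(1-\theta_e)}-1\bigr)\le\exp(2\gamma b_e).
\end{equation}

For an integer $m\ge0$, the indices $i\in\{0,\dots,n\}$ with $\lfloor\sum_{e\le i}b_e\rfloor=m$ form an interval. If it is nonempty, write it as $[i_0,i_1]$. Because $X_e-\theta_e\le(1-\theta_e)X_e$, every $Z_i$ in this interval is at most
\[
Y_m=Z_{i_0}+\sum_{i_0<e\le i_1}(1-\theta_e)X_e .
\]
For any numbers $t_e\ge0$, expanding the product and applying Theorem~\ref{thm:swap} gives $\E\prod_e(1+t_eX_e)\le\prod_e(1+t_es_e)$. Thus~\eqref{eq:mgf1} and~\eqref{eq:mgf2} yield $\E e^{\gamma Y_m}\le\exp(-\gamma^2m/2+2\gamma)$. By Jensen's inequality,
\[
e^{\gamma\E Z}\le\E e^{\gamma Z}\le\sum_m\E e^{\gamma Y_m}\le\frac{e^{2\gamma}}{1-e^{-\gamma^2/2}},
\]
which is an absolute constant.
\end{proof}

\section{The algorithm, its approximation, and its query complexity}\label{sec:alg}
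\subsection{Learning the support}
The following guarantee needs no enumeration, and $d$ may be part of the input.

\begin{proposition}[Additive guarantee]\label{prop:add}
Suppose that $L\ge0$ is given and $\Delta_{e,i}f(\zero)\le L$ for all $e,i$. A randomized polynomial-time algorithm with $O(n^5k\log(nk))$ value queries always returns a feasible $\bs$, and
\[
\E f(\bs)\ge\alpha\bigl(\OPT+\lambda f(\zero)\bigr)-K(d+1)L .
\]
\end{proposition}
\begin{proof}
We have $\OPT-f(\zero)\le nL$, so if $L=0$ we return $\zero$. Otherwise put $T=36n^2$, $\rho=1/(36nL)$, and $\theta^1=0$. For $t=1,\dots,T$, run $\operatorname{Pass}(\theta^t)$ to obtain $(\bp^t,U_t)$. Put $y^t=\theta^t+\rho\nabla U_t$, and find $\theta^{t+1}\in P$ with
\[
\langle y^t-\theta^{t+1},\vartheta-\theta^{t+1}\rangle\le\frac1{2T}\qquad\text{for all }\vartheta\in P .
\]
The Euclidean projection of $y^t$ onto $P$ satisfies this condition. The Frank--Wolfe method finds a point satisfying it with polynomially many linear optimizations over $P$~\cite{jaggi}.

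Suppose first that all gradient estimates are as required. Then
\[
\|\theta^{t+1}-\theta^*\|^2\le\|y^t-\theta^*\|^2+\frac1T
\le\|\theta^t-\theta^*\|^2-2\rho\bigl(U_t(\theta^*)-U_t(\theta^t)\bigr)+36\rho^2nL^2+\frac1T .
\]
Summing over $t$ gives
\[
\frac1T\sum_t\bigl(U_t(\theta^*)-U_t(\theta^t)\bigr)\le\frac{n+1}{2\rho T}+18\rho nL^2\le2L .
\]
Choose the index $t$ maximizing $U_t(\theta^t)$. By Lemma~\ref{lem:cert}, $U_t(\theta^t)\ge\OPT-f(\zero)-2L$, and hence
\[
F(\bp^t)\ge f(\zero)+\alpha(\OPT-f(\zero))-3L=\alpha(\OPT+\lambda f(\zero))-3L .
\]
Round $\bp^t$ using Lemmas~\ref{lem:slack} and~\ref{lem:round}, and return the better of the result and $\zero$.

There are $O(n^3)$ gradient estimates. For each, average $O(n^2\log(nk))$ fresh samples of the marginal vector, and add $L/(2n)$ to every entry. Marginals lie in $[-L,L]$, so Hoeffding's inequality makes all estimates as required with probability at least $1-1/n$. If an estimate is not admissible, stop and return $\zero$. Feasibility does not depend on the accuracy of the estimates, and the output always has value at least $f(\zero)$. Failures therefore cost at most $(\OPT-f(\zero))/n\le L$ in expectation. The total loss is at most $(Kd+4)L\le K(d+1)L$.
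\end{proof}

\subsection{Prefix enumeration}
Rounding can delete an element carrying any label, so $L$ must bound the marginals of all labels. The prefix in~\cite{cgjy} bounds only the marginals of the optimal labels. We obtain the stronger bound by allowing the prefix to relabel the optimum.

\begin{lemma}[A relabeled prefix]\label{lem:prefix}
Suppose that $|\supp(\bo)|>H$. There are labelings $\by\preceq\bz$ with $|\supp(\by)|=H$ and $\supp(\bz)=\supp(\bo)$ such that
\[
f(\bz)+\lambda f(\by)\ge\OPT+\frac{HL}6,\qquad\text{where }
L=\max_{e\in\supp(\bz)\setminus\supp(\by)}\ \max_{i\in[k]}\Delta_{e,i}f(\by).
\]
\end{lemma}
\begin{proof}
Start with $\by=\zero$ and $\bz=\bo$, so that $\Phi=f(\bz)+\lambda f(\by)\ge\OPT$. Repeat the following step $H$ times. Choose $e\in\supp(\bz)\setminus\supp(\by)$ and $i\in[k]$ maximizing $g=\Delta_{e,i}f(\by)$. By~\eqref{eq:pair}, $g\ge0$. Put $g'=\Delta_{e,\bz(e)}f(\by)$.

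If $g'\ge g/4$, add $e$ to $\by$ with label $\bz(e)$. Then $\Phi$ rises by at least $\lambda g/4\ge g/6$.

Otherwise $i\ne\bz(e)$, and we give $e$ label $i$ in both labelings. Let $\bv$ be the marginal vector of $e$ at $\bz-e$. By~\eqref{eq:pair} and~\eqref{eq:orthant}, the change in $f(\bz)$ is $v_i-v_{\bz(e)}\ge-2v_{\bz(e)}\ge-2g'\ge-g/2$. Thus $\Phi$ rises by at least $(\lambda-1/2)g\ge g/6$.

By~\eqref{eq:orthant}, the value $g$ in each step is at least the final value of $L$.
\end{proof}

\noindent\textbf{Algorithm 2.}
Set $H=12K(d+1)$. For every feasible labeling $\by$ with $|\supp(\by)|\le H$:
\begin{enumerate}
\item Keep $\by$ as a candidate, and compute $L_e=\max_i\Delta_{e,i}f(\by)$ for every $e\notin\supp(\by)$.
\item For every value $L$ among the $L_e$, form a residual instance on $\{e\notin\supp(\by):L_e\le L\}$. Its objective is $f$ with the labels of $\by$ fixed. The matroid is contracted by $\supp(\by)$, and the budgets are reduced by its costs.
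\item Apply Proposition~\ref{prop:add} to each residual instance, and keep the union of its output with $\by$ as a candidate.
\end{enumerate}
Return the best candidate $\bs^*$.

\begin{theorem}[Main result]\label{thm:main}
For every $k\ge2$, every matroid, and every $d\ge0$, Algorithm~2 always returns a feasible labeling, and $\E f(\bs^*)\ge\alpha\OPT$ with $\alpha$ as in~\eqref{eq:alpha}. It uses at most
\[
\Bigl(2+\frac{nk}{d+1}\Bigr)^{O(d+1)}
\]
value queries. Its running time and its number of independence queries are within a polynomial factor of this bound.
\end{theorem}
\begin{proof}
All candidates are feasible. If $|\supp(\bo)|\le H$, then $\bo$ is a candidate. Otherwise consider $\by,\bz,L$ from Lemma~\ref{lem:prefix}. The pair $(\by,L)$ is enumerated. In its residual instance the empty labeling has value $f(\by)$, and the rest of $\bz$ is feasible with value $f(\bz)$. Since $\alpha\ge1/2$, the resulting candidate has expected value at least
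\[
\alpha\bigl(f(\bz)+\lambda f(\by)\bigr)-K(d+1)L\ge\alpha\OPT+\frac{HL}{12}-K(d+1)L=\alpha\OPT .
\]
There are at most $\sum_{i\le H}\binom{nk}{i}\le(e(1+nk/H))^H$ prefixes, each with at most $n$ residual instances. Factors polynomial in $nk$ are absorbed because $(1+nk/(d+1))^{d+1}\ge nk$.
\end{proof}

\section{A matching query lower bound}\label{sec:lower}
\begin{theorem}[Query lower bound]\label{thm:lower}
For every $\alpha_0\in(0,1]$ there is $\kappa>0$ such that the following holds for all $k$ and all $1/\kappa\le d\le\kappa n$. Every randomized $\alpha_0$-approximation for monotone $k$-submodular maximization under $d$ knapsacks makes at least $(n/d)^{\kappa d}$ value queries in the worst case. This holds even when all costs and budgets are integers of value at most $n$.
\end{theorem}
Our objectives are monotone submodular functions of the support alone. They satisfy~\eqref{eq:orthant} and~\eqref{eq:pair} for every $k$, and the theorem also applies to ordinary set functions. Fix an integer $\tau>8/\alpha_0$. Implicit constants in this section depend only on $\tau$.

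\subsection{Hiding one valuable set}
Let $(A_x)_{x\in\cX}$ be sets of size $m$ whose pairwise intersections have size at most $m/\tau^2$. For $J\subseteq\cX$, put $A(J)=\bigcup_{x\in J}A_x$. Following~\cite{bh}, define for $\cD\subseteq\cX$
\[
\varphi(X,J)=|X\cup A(J)|-(1-2/\tau)m|J|,\qquad
g_\cD(X)=\min\Bigl\{m,\ \min_{J\subseteq\cD,\ |J|\le2\tau}\varphi(X,J)\Bigr\}.
\]

\begin{lemma}[Hidden set]\label{lem:hide}
Each $g_\cD$ is nonnegative, monotone, and submodular. Moreover:
\begin{enumerate}
\item[(i)] $g_\cX(X)\le2m/\tau+|X\setminus A_x|$ for all $X$ and $x$;
\item[(ii)] $g_{\cX\setminus\{x\}}(A_x)\ge m/2$ for all $x$;
\item[(iii)] for each $X$, fewer than $\tau$ indices $x$ satisfy $g_{\cX\setminus\{x\}}(X)\ne g_\cX(X)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $|J|\le2\tau$,
\begin{equation}\label{eq:union}
|A(J)|\ge m|J|-\binom{|J|}2\frac m{\tau^2}\ge(1-1/\tau)m|J| .
\end{equation}
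Hence $\varphi(X,J)\ge m|J|/\tau$. This proves nonnegativity and shows that $\varphi(X,J)<m$ forces $|J|<\tau$. Monotonicity is immediate.

If $g_\cD(X)=m$ or $g_\cD(X')=m$, the submodular inequality for $X,X'$ follows from monotonicity. Otherwise take minimizers $J,J'$ for $X,X'$. Then $|J\cup J'|\le2\tau$, and counting elements gives
\[
\varphi(X,J)+\varphi(X',J')\ge\varphi(X\cup X',J\cup J')+\varphi(X\cap X',J\cap J').
\]
This proves submodularity.

For (i), take $J=\{x\}$. For (ii), only sets $J\not\ni x$ with $|J|<\tau$ matter, and~\eqref{eq:union} applied to $J\cup\{x\}$ gives $\varphi(A_x,J)\ge(1-1/\tau)m$. For (iii), removing $x$ cannot change a value equal to $m$. It can change a smaller value only if $x$ belongs to one fixed minimizer, which has fewer than $\tau$ members.
\end{proof}

\subsection{Knapsacks that test a code}
We use the codes of Dinur et al.\ in the following form.

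\begin{theorem}[{\cite[Theorem~1.1 and its construction]{dellm}}]\label{thm:ltc}
There is an integer $C$ such that, for every integer $M_0\ge1$, some binary linear code of length $M\in[M_0,CM_0]$ has dimension and distance at least $M/C$ and the following description. It is defined by parity checks of size at most $C$, and every coordinate lies in at least one and at most $C$ checks. A word violating $E$ checks is within Hamming distance $CE$ of the code.
\end{theorem}
Here the checks are the edge constraints of their square complex, and the lengths in their family grow geometrically. The number of checks is between $M/C$ and $CM$.

Let $\Sigma=\mathbb F_2^s$, and let $\cX\subseteq\Sigma^M$ consist of the words that satisfy the same checks over $\Sigma$. Then $|\cX|\ge2^{sM/C}$, and $\cX$ has distance at least $M/C$.

\begin{lemma}[Large alphabets]\label{lem:alphabet}
Let $\epsilon\le1/(4C^2)$. If $y\in\Sigma^M$ violates at most $\epsilon M$ checks, it differs from some $x\in\cX$ in at most $2C\epsilon M$ coordinates.
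\end{lemma}
\begin{proof}
For each linear map $u:\Sigma\to\mathbb F_2$, the binary word $u(y)$ violates at most $\epsilon M$ checks. It is therefore a codeword plus an error $z_u$ of weight at most $C\epsilon M$. The word $z_u+z_{u'}+z_{u+u'}$ is a codeword of weight at most $3C\epsilon M<M/C$, so it is zero. Thus $u\mapsto z_u$ is linear, and $z_u=u(z)$ for some $z\in\Sigma^M$. It follows that $y-z\in\cX$. Every nonzero symbol of $z$ is nonzero under half of the maps $u$. Averaging over $u$ bounds the weight of $z$ by $2C\epsilon M$.
\end{proof}

Put $\zeta=\tau^{-2}$. Choose, in this order, an integer $b$ with $(1-1/C)^b\le\zeta/2$, the number $\epsilon=\min\{\zeta/(4Cb),1/(4C^2)\}$, and an integer $b'$ with $(1-\epsilon/C)^{b'}\le\zeta/2$. Create $m=2(C+2)\tau^4M$ \emph{groups}. Group $v$ has a \emph{probe} $T_v$ of at most $b$ coordinates and holds at most $b'$ checks. Its \emph{scope} $\Gamma_v$ consists of $T_v$ and the coordinates of those checks, so $|\Gamma_v|\le\omega:=b+Cb'$.

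\begin{lemma}[Choice of groups]\label{lem:groups}
The groups can be chosen so that:
\begin{enumerate}
\item[(i)] every set of at most $(1-1/C)M$ coordinates contains the probes of at most $\zeta m$ groups;
\item[(ii)] for every set of at least $\epsilon M$ checks, at most $\zeta m$ groups hold none of them;
\item[(iii)] every set of at most $2C\epsilon M$ coordinates meets the probes of at most $\zeta m$ groups;
\item[(iv)] only $O(M)$ pairs of groups have intersecting scopes.
\end{enumerate}
\end{lemma}
\begin{proof}
Draw the $b$ coordinates and $b'$ checks of every group uniformly and independently. For a fixed set in (i), (ii), or (iii), each group is counted with probability at most $\zeta/2$. By Hoeffding's inequality, more than $\zeta m$ groups are counted with probability at most $e^{-m\zeta^2/2}=e^{-(C+2)M}$. There are at most $3\cdot2^{CM}$ sets, so the total failure probability is below $1/2$.

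A given coordinate belongs to a given scope with probability at most $(b+b'C^2)/M$. The expected number of intersecting pairs is therefore $O(m^2/M)=O(M)$. By Markov's inequality, (iv) holds with probability at least $1/2$.
\end{proof}

The elements of our instance are the pairs $(v,a)$ in which $a\in\Sigma^{\Gamma_v}$ satisfies the checks held by $v$. Suppose that $m|\Sigma|^\omega\le n$, so there are at most $n$ of them. One unit-budget row for each group allows at most one element from that group.

For every two groups $v,v'$ with intersecting scopes, we add the two rows used in~\cite{dkm}. Number the assignments to $\Gamma_v\cap\Gamma_{v'}$ by distinct integers in $[n]$, and let $\iota(a)$ be the number of the restriction of $a$. Both rows have budget $n$. An element $(v,a)$ costs $(\iota(a),n-\iota(a))$, an element $(v',a')$ costs $(n-\iota(a'),\iota(a'))$, and all other elements cost zero. Either element fits alone, and the two fit together exactly when $\iota(a)=\iota(a')$.

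There are $O(M)$ rows. A set is feasible exactly when it has at most one element from each group and its assignments agree wherever they overlap. Define
\[
\pi(v,a)=(v,a|_{T_v}),\qquad A_x=\{(v,x|_{T_v}):v\in[m]\}\quad(x\in\cX).
\]
The distance of $\cX$ and Lemma~\ref{lem:groups}(i) give $|A_x\cap A_{x'}|\le m/\tau^2$ for $x\ne x'$, so Lemma~\ref{lem:hide} applies. Each $A_x$ is the image under $\pi$ of the feasible set $\{(v,x|_{\Gamma_v}):v\in[m]\}$.

\begin{lemma}[Feasible sets]\label{lem:feasible}
Every feasible set $S$ satisfies $g_\cX(\pi(S))\le3m/\tau$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:hide}(i), it suffices to find $x$ with $|\pi(S)\setminus A_x|\le\zeta m$. If $|S|\le\zeta m$, any $x$ works. Otherwise extend the assignments in $S$ to a word $y\in\Sigma^M$. No group represented in $S$ holds a check that $y$ violates. By Lemma~\ref{lem:groups}(ii), $y$ violates fewer than $\epsilon M$ checks. Take $x$ from Lemma~\ref{lem:alphabet}. By Lemma~\ref{lem:groups}(iii), $x$ and $y$ disagree on the probes of at most $\zeta m$ groups.
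\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For small enough $\kappa$, we can choose a code length $M=\Theta(d)$ for which there are at most $d$ rows, and set $s=\lfloor\log_2(n/d)/\omega\rfloor\ge1$. Then $m\le d$, $m|\Sigma|^\omega\le n$, and $|\cX|\ge(n/d)^{\Omega(d)}$. Add zero rows, and elements that affect neither costs nor values, to reach exactly $d$ rows and $n$ elements.

Draw $x$ uniformly from $\cX$ and use the objective $S\mapsto g_{\cX\setminus\{x\}}(\pi(S))$. It is monotone and submodular, and its optimum is at least $m/2$ by Lemma~\ref{lem:hide}(ii). The constraints do not depend on $x$.

Suppose that an algorithm makes at most $|\cX|/\tau^2-1$ queries, and count its output as one further query. Fix its random bits and run it on the objective $g_\cX\circ\pi$. By Lemma~\ref{lem:hide}(iii), with probability at least $1-1/\tau$ over $x$, all these queries have the same answers under the true objective. In that event the two runs coincide, and the output has value at most $3m/\tau$ by Lemma~\ref{lem:feasible}. No value exceeds $m$, so the expected output value is at most $4m/\tau<\alpha_0m/2$. Hence the algorithm misses the ratio $\alpha_0$ for some $x$. Decreasing $\kappa$ if necessary gives the stated bound.
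\end{proof}
In these instances all marginals are at most one and the optimum is $\Omega(d)$. The additive loss in Proposition~\ref{prop:add} therefore also has the best possible order.

\section{Conclusion}
For $k=2$, for $k\ge8$, and for monotone objectives with $k\ge4$, a matroid and any fixed number of knapsacks cost nothing in the approximation ratio. Their cost lies in the query exponent, which is linear in the number of knapsacks. The exact ratio comes from unused mass proportional to the variance of rounding.

The main question left by this analysis is whether the threshold can be attained exactly for the remaining small values of $k$. Any profile satisfying Lemmas~\ref{lem:local} and~\ref{lem:profile} with a smaller $\lambda\ge3/4$ would improve Theorem~\ref{thm:main} directly. It would also be useful to attain the same ratios with an algorithm that selects only whole elements.

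\appendix
\section{Proof of the labeling certificate}\label{app:local}
Order the labels so that $g_1\ge\dots\ge g_k$. Admissibility gives $g_1\ge0$. If $g_1=0$, then $\bg$ and every admissible $\bv\le\bg$ are zero, and any $\bq$ works with $\ell^0=\ell^1=0$. Otherwise scale so that $g_1=1$. Write $R$ for the left side of~\eqref{eq:local}. By Lemma~\ref{lem:profile}, whose proof is independent of this one, $1-\theta\xi(w)\ge0$.

For a level $t>0$, let $u_i(t)=1-t/g_i$ if $g_i>t$, and let $u_i(t)=0$ otherwise. The sum $\sum_iu_i(t)$ is continuous and nonincreasing, and it vanishes at $t=1$. We use two facts:
\begin{gather}
q_i\ge u_i(t)\ \Longrightarrow\ (1-q_i)g_i\le t,\label{eq:level}\\
\sum_iu_i(t)=1\ \Longrightarrow\ \sum_iu_i(t)g_i=t\sum_i\frac{u_i(t)}{1-u_i(t)}\ge\frac t{1-1/k}\ge\frac t\lambda .\label{eq:jensen}
\end{gather}
The second follows from convexity of $u/(1-u)$.

\paragraph{Case (a).}
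The proportional top-2 rule~\cite{top2} gives the two best labels probabilities proportional to the positive parts of their marginals. By~\cite[Lemma~2.1]{cgjy}, it satisfies~\eqref{eq:loss} with $\ell^1=G$ and $\ell^0=(Q-1)G$, and it has $G\ge1/Q$. Hence
\[
R=\bigl(2-Qw-\theta(2-Q)w\bigr)G\ge r(w)(1-\theta\xi(w)).
\]

\paragraph{Case (b).}
Put $y=g_2$ and $z=\max\{g_3,0\}$. Since $g_2+g_3\ge0$, we have $0\le z\le y\le1$. A pairwise-monotone $\bv$ has at most one negative entry, and every other entry is at least its absolute value. Therefore:
\begin{itemize}
\item[$(*)$] If no entry of a nonnegative vector exceeds half of its total, then its inner product with $\bv$ is nonnegative.
\end{itemize}
If also $\bv\le\bg$, then $-v_1,-v_2\le v_3\le z$. These observations verify~\eqref{eq:loss} for three rules:
\[
\begin{array}{c|ccc}
\bq&G&\ell^0&\ell^1\\\hline
\bq^{(1)}=(1,0,0,\dots)&1&z&y+z\\
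\bq^{(2)}=(\frac12,\frac12,0,\dots)&(1+y)/2&0&(1+z)/2\\
\bq^{(3)}=(\frac12,\frac14,\frac14,0,\dots),\ \text{when }z>0&(2+y+z)/4&0&\max\{\frac12,(3y+z)/4\}
\end{array}
\]
For $\bq^{(2)}$, the losses at labels $1$ and $2$ are $\pm(v_1-v_2)/2$. For $\bq^{(3)}$, they are $v_1/2-(v_2+v_3)/4$ and $(3v_2-v_1)/4-(v_1+v_3)/4$. For both rules, $(*)$ bounds the loss at any other label by $z$.

Define
\[
\mu=\frac\beta{\beta+w},\qquad y_0=2\mu-1,\qquad
\Delta=\frac{\lambda^2w}{\beta+w},\qquad T=\beta-w-\theta w(1-\nu w)\ge0 .
\]
We must obtain $R\ge\mu T$. Note that $\mu\ge15/23$, $y_0\ge7/23$, and $\beta\nu=1-\lambda^2\le15/64$. The last identity also gives $(1-\nu w)\mu=y_0+\Delta$. For $\bq^{(1)}$,
\[
R-\mu T=w\bigl[y_0+\theta(1-\nu w)\mu-z-\theta y\bigr]=w\bigl[(1+\theta)y_0+\theta\Delta-z-\theta y\bigr].
\]
Use this rule if the bracket is nonnegative. Otherwise, since $z\le y$ and $\theta\le1$,
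\begin{equation}\label{eq:large}
y\ge\frac{y+z}2\ge\frac{z+\theta y}{1+\theta}>y_0+\frac{\theta\Delta}2 .
\end{equation}

If $w\le4/7$, use $\bq^{(2)}$. It has $\ell^1\le G$, and $G\ge\mu+\theta\Delta/4$ by~\eqref{eq:large}. Put $T_1=\beta-w-\theta w\ge41/56$. Then $R\ge T_1G$ and $T=T_1+\theta\nu w^2$, so
\[
R-\mu T\ge\frac{\theta w}{\beta+w}\Bigl(\frac{T_1\lambda^2}4-\beta\nu w\Bigr)\ge0 .
\]
The last step uses $\frac14\cdot\frac{41}{56}\cdot\frac{49}{64}>0.14>\frac{15}{64}\cdot\frac47$.

If $w>4/7$, then $\mu\le7/9$. Since $\lambda\le1-\nu w$, it suffices to find a rule with
\[
\ell^0=0,\qquad\ell^1\le\lambda G,\qquad G\ge\mu .
\]
If $8z\le7y-1$, then $\bq^{(2)}$ has $\ell^1\le\frac78G$, and $G\ge\mu$ by~\eqref{eq:large}. Otherwise $z>0$, because $y>7/23$. If now $17y+z\le14$, then $\bq^{(3)}$ has $G\ge\mu$ by~\eqref{eq:large}, and both $(3y+z)/4$ and $1/2$ are at most $\frac78G$.

In the remaining case,
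\[
143(y+z)=15(17y+z)+16(8z-7y)>194,
\]
so $y+z>4/3$. Let $t$ be the smallest level in $[2/3,1]$ with $\sum_iu_i(t)\le1$. Every $u_i(t)$ is at most $1/3$. Form $\bq$ by adding the missing mass to the first three labels, keeping each at most $1/3$. Applying $(*)$ to $\bq$ gives $\ell^0=0$. Applying $(*)$ to $\bq$ with entry $i$ removed, and then~\eqref{eq:level}, gives $v_i-\bq^{\mathsf T}\bv\le(1-q_i)g_i\le t$. We take $\ell^1=t$.

If $z\le2/3$, then $\bq$ is uniform on the first three labels, and $G=(1+y+z)/3\ge7/9$. If $z>2/3$, then every label used has $g_i\ge t$, and $q_1\ge1-t$, so $G\ge1-t+t^2\ge7/9$. In both cases $G\ge\mu$. Finally, $t\le\lambda G$ follows from $\frac23\le\frac78\cdot\frac79$ if $t=2/3$, and from~\eqref{eq:jensen} if $t>2/3$.

\paragraph{Case (c).}
Put
\[
a=\frac{\beta-w}{\beta-w+\nu\theta w}\ge\frac{\beta-w}{\beta-\lambda w}\ge\lambda,\qquad T=\beta-w-\lambda\theta w\ge0 .
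\]
It suffices to obtain $R\ge aT$. Let $t$ be the smallest level in $[a^2,1]$ with $\sum_iu_i(t)\le1$, and form $\bq$ by adding the missing mass to label $1$. Since $\bv\ge0$, \eqref{eq:level} permits $\ell^0=0$ and $\ell^1=t$.

If $t>a^2$, then~\eqref{eq:jensen} gives $R\ge tT/\lambda\ge aT$. If $t=a^2$, then $(1-a^2/g)(1-g)\le(1-a)^2$ for $g>0$ gives
\[
1-G=\sum_iu_i(t)(1-g_i)\le k(1-a)^2\le(1-a)^2/\nu .
\]
Substituting $\theta w=(\beta-w)(1-a)/(\nu a)$, we obtain
\[
R\ge(\beta-w)\Bigl(1-\frac{(1-a)^2}\nu-\frac{a(1-a)}\nu\Bigr)=(\beta-w)\Bigl(1-\frac{1-a}\nu\Bigr)=aT .
\]
This completes the proof of Lemma~\ref{lem:local}.\qed

\section{Profile estimates}\label{app:profile}
Positivity of $r$ is clear. In the three cases, $r'$ equals $-1$, $-2\beta^2/(\beta+w)^2$, and $-2\mu+\lambda\mu^2$ with $\mu=(\beta-w)/(\beta-\lambda w)\in(0,1]$. All three lie in $[-2,0]$.

In case (a), $I=\ln(2/(2-Q))<0.926$. In cases (b) and (c), respectively,
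\[
\frac1{r(w)}=\frac{1+w/\beta}{\beta-w},\qquad
\frac1{r(w)}=\frac1{\beta-w}+\frac{\nu w}{(\beta-w)^2}.
\]
Both expressions decrease as $\lambda$ increases. Integrating at $\lambda=7/8$ and $\lambda=3/4$, respectively, gives
\[
I\le2\ln\frac{15}7-\frac8{15}=0.99094\ldots,\qquad
I\le\frac34\ln\frac73+\frac13<0.969 .
\]

The functions $\xi$ and $\chi$ both equal $0$ at $w=0$ and $1$ at $w=1$. The ratio of their derivatives is $Ir\xi'$, and in the three cases $r\xi'$ equals
\[
\frac{2(2-Q)}{Q(2-Qw)},\qquad
\frac{\beta\nu(\beta-w)}{\beta+w}+\frac{\beta^2\lambda^2}{\beta^2-w^2},\qquad
\frac{\lambda\beta}{\beta-\lambda w}.
\]
Each is convex on $[0,1]$ and is at most $1$ at $w=0$. Since $I<1$, the ratio $\xi'/\chi'$ is at most $1$ on an initial interval and exceeds $1$ afterwards. Thus $\xi-\chi$ is first nonincreasing and then nondecreasing. It vanishes at both endpoints, so $\xi\le\chi$. This proves Lemma~\ref{lem:profile}.\qed

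\end{document}
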